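\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Boot}{\mathrm{Boot}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\Lag}{\mathcal{L}}

\title{A Converse to the Coupling Bound for\\ Differentially Private Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karwa and Vadhan derived their lower bounds for private confidence intervals from one property of an $\eps$-differentially private algorithm on $n$ iid samples: the log-probability of each output event is $L$-Lipschitz in the population, in total variation distance, with $L=O(\eps n)$. We ask how much of differential privacy this property captures.

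If an $n$-sample algorithm has the property at all populations, then running it on a bootstrap sample from $O(nL\log(2+n/L)+L/\eps)$ records is $\eps$-differentially private and changes its output distribution by at most $0.01$. The bound does not depend on the data domain and extends to approximate privacy. It is optimal up to constants, even for hypothesis tests, when $C\le L\le e^{c\sqrt{\log n}}$ and $\eps\le L/n$. For approximate privacy with polynomially small $\delta$, it is optimal up to logarithmic factors when $C\log^2 n\le L\le n$ and $\delta\le\eps\le1$. Thus privacy against attackers who know the population, but not the other records, can save a nearly quadratic number of samples over differential privacy, and no more.

We also show that every $1$-Lipschitz functional with a distribution-free confidence interval of length $\beta$ from $n$ samples has a private one of length $3\beta$ from $O(n\log n/\beta+1/\beta^2+1/(\beta\eps))$ samples, at constant confidence. The first term cannot be improved in general.
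\end{abstract}

\section{Introduction}

\subsection{Overview}

Differential privacy \citep{DMNS} constrains an algorithm on pairs of datasets. Statistical inference is concerned with populations, and a statistician judges an algorithm only by the distribution of its output when the data are drawn from a population. To understand the inherent price of privacy for inference, one would like to know which maps from populations to output distributions can be realized privately, and with how many samples.

\citet{KV} gave a necessary condition, and used it to show that their private confidence intervals for a normal mean are nearly optimal. They also found that the price of privacy in that problem is additive: up to logarithmic factors, one needs the non-private sample size plus the sample size forced by their condition. We ask whether the condition is sufficient, and whether the price is additive, for statistical problems in general. We show that the condition is sufficient with an explicit overhead, and that there are problems that require this overhead.

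\subsection{The Coupling Bound}

Let $A$ be a randomized algorithm that takes $n$ records from a domain $\Omega$. It is \emph{$(\eps,\delta)$-differentially private} (DP) if
\begin{equation}\label{eq:dp}
\Prb(A(\underline x)\in E)\le e^{\eps}\,\Prb(A(\underline x')\in E)+\delta
\end{equation}
for all events $E$ and all datasets $\underline x,\underline x'$ that differ in one record. We write $\eps$-DP when $\delta=0$. For a population $P$ on $\Omega$, let $A[P]$ be the distribution of the output when the records are iid from $P$.

\begin{definition}[Smoothness]
$A$ is \emph{$(L,\gamma)$-smooth} if for all distributions $P,Q$ on $\Omega$ and all events $E$,
\begin{equation}\label{eq:smooth}
A[P](E)\le e^{Lt}\bigl(A[Q](E)+\gamma t\bigr),\qquad\text{where } t=\tv(P,Q).
\end{equation}
We say \emph{$L$-smooth} when $\gamma=0$.
\end{definition}

The coupling bound \citep[Lemma 6.1]{KV} states that an $(\eps,\delta)$-DP algorithm is $(6\eps n,4n\delta)$-smooth. Coupling arguments of this kind now underlie the private versions of the methods of Le Cam, Fano and Assouad \citep{ASZ,LGG}. A lower bound that uses privacy only through \eqref{eq:smooth} holds for all smooth algorithms. The gap between smoothness and privacy therefore measures what such lower bounds can miss.

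Smoothness is also a privacy notion in its own right. Suppose we require \eqref{eq:dp} only when the one differing record is fixed arbitrarily and the other $n-1$ are random, drawn iid from an arbitrary $P$. This protects against an attacker who knows the population but not the other records. We call it \emph{iid privacy}. It is noiseless privacy \citep{BBGLT} for the class of all iid sources; see also \citet{BGKS}. If the other records may have different distributions, one recovers differential privacy exactly \citep{KM}. With identical distributions, one obtains smoothness, up to constants (Lemma~\ref{lem:iid}).

\subsection{Making Algorithms Private}

Several general methods produce private algorithms from non-private ones. Subsample-and-aggregate \citep{NRS} multiplies the sample size by about $1/\eps$ and needs outputs that can be aggregated. The reductions of \citet{HKMN} and \citet{AUZ} start from estimators that tolerate worst-case changes to the \emph{sample}. \citet{Stable} start from replicable algorithms, and \citet{Afzali} from distribution learners. For testing two simple hypotheses, \citet{CKMSU} determine the private sample complexity up to constants.

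Smoothness concerns changes to the \emph{population} only. Robust statistics makes the same distinction between adaptive and oblivious contamination. \citet{BV} show that the two are equivalent up to a sample size polynomial in $n$ and $\log|\Omega|$, and \citet{CHLLN} separate them for Gaussian mean testing.

There is an easy way to make a smooth algorithm private. Given $m$ records, run it on $n$ draws \emph{with replacement} from them. Call this algorithm $\Boot_m(A)$. Neighboring datasets have empirical distributions at distance at most $1/m$, so \eqref{eq:smooth} gives privacy. (Resampling is applied to algorithms that are already private in \citealp{BNSV}.) The difficulty is accuracy, because the resample contains about $n^2/m$ repeated records and $A$ may react to them. The standard remedy is to take $m\gg n^2$, so that there are no repeats \citep[see][]{BGZ}. We are not aware of a better general bound, or of a lower bound on the overhead.

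\subsection{Our Results}

A \emph{task} is a family of populations, each with a set of correct outputs. An algorithm \emph{solves it with error $\alpha$} if it is correct with probability at least $1-\alpha$ on each population in the family. Throughout, $c$ and $C$ are positive universal constants.

\paragraph{The converse.}

\begin{theorem}\label{thm:main}
Let $A$ be an $n$-sample $(L,\gamma)$-smooth algorithm with $L>0$ and $0\le\gamma\le L$. Let $\eps,\alpha\in(0,1]$ and
\[
m\ge\max\left\{\frac L\eps,\ \frac{C\,nL}{\alpha}\log\left(2+\frac nL\right)\right\}.
\]
Then $\Boot_m(A)$ is $(\eps,3\gamma/m)$-DP, and $\tv(\Boot_m(A)[P],A[P])\le\alpha$ for every $P$.
\end{theorem}

The reduction calls $A$ once and preserves pure privacy. When $L$ is polylogarithmic, the second term is nearly linear in $n$, although the resample then has $n/\mathrm{polylog}\,n$ repeats.

In the high-privacy limit the first term dominates, and smoothness determines the price of privacy exactly. (This consequence already follows by taking $m\gg n^2$.) For a task, let $n_\eps(\alpha)$ be the least sample size of an $\eps$-DP algorithm with error $\alpha$. Let $L^*(\alpha)$ be the infimum of $L$ over $L$-smooth algorithms with error $\alpha$ and any sample size.

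\begin{corollary}\label{cor:limit}
For every task and all but countably many $\alpha\in(0,1)$, we have $\lim_{\eps\to0}\eps\,n_\eps(\alpha)=L^*(\alpha)$.
\end{corollary}

\paragraph{Confidence intervals.}
Call a real functional $T$, defined on all distributions on $\Omega$, \emph{Lipschitz} if $|T(P)-T(Q)|\le\tv(P,Q)$. Examples are the total variation distance from $P$ to any fixed model, the optimal value of a stochastic program with losses in $[0,1]$, and the $1$-Wasserstein distance to a fixed law on a space of diameter $1$. For such a functional we need no smoothness assumption on the non-private procedure.

\begin{theorem}\label{thm:ci}
Let $T$ be Lipschitz. Suppose some procedure with $n\ge2$ samples outputs an interval of length $\beta$ that covers $T(P)$ with probability at least $0.9$ for every $P$. Then for all $m$, $\eps>0$ and $\alpha\in(0,1)$ there is an $\eps$-DP interval from $m$ samples that covers $T(P)$ with probability at least $1-\alpha$ for every $P$. Its length is at most $3\beta$ if
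\[
m\ge C\left(\frac{n\log n}{\beta}+\frac{\log(2/\alpha)}{\beta^2}+\frac{\log(2/\alpha)}{\beta\eps}\right).
\]
\end{theorem}

For constant $\alpha$ and $\beta$, this is $O(n\log n+1/\eps)$ in place of $O(n/\eps)$. The interval is centered at the plug-in estimate plus Laplace noise. The proof gives a fact that does not involve privacy: at constant accuracy, no distribution-free estimator of a Lipschitz functional beats the plug-in estimator by more than a logarithmic factor in sample size (Theorem~\ref{thm:plugin}).

\paragraph{Lower bounds.}
The product $nL$ is necessary for every method, including methods that ignore $A$ and only solve the same task.

\begin{theorem}[Approximate smoothness]\label{thm:lbapprox}
Let $n\ge C$, $\ell\ge\log n$ and $C\ell\log n\le L\le n$. There is a task solved with error $0.1$ by an $n$-sample $(L,Le^{-\ell})$-smooth algorithm, such that every $(1,n^{-2})$-DP algorithm with error $0.4$ needs at least $c\,nL/\ell$ samples.
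\end{theorem}

Take $L=n/3$ and $\ell=\Theta(\log n)$, and apply Lemma~\ref{lem:iid}. This gives a task that can be solved with $n$ samples under iid privacy, with $\eps=1$ and polynomially small $\delta$, but needs $\Omega(n^2/\log n)$ samples under differential privacy. By Theorem~\ref{thm:main}, $O(n^2)$ samples always suffice, at the cost of a small constant in the error.

For smaller $L$ and $\eps$, the logarithm is necessary too.

\begin{theorem}[Pure smoothness]\label{thm:lbpure}
Let $n\ge C$, $C\le L\le e^{c\sqrt{\log n}}$ and $\delta\le\eps\le L/n$.
\begin{enumerate}
\item There is a testing problem with two composite hypotheses, solved with error $0.1$ by an $n$-sample $L$-smooth test, such that every $(\eps,\delta)$-DP test with error $0.1$ needs at least $c\,nL\log n$ samples.
\item Let $\beta=1/(4L)$. There is a Lipschitz functional with a distribution-free $0.9$-level interval of length $\beta$ from $Cn$ samples, such that every distribution-free $(\eps,\delta)$-DP $0.9$-level interval of length $3\beta$ needs at least $c\,n\log n/\beta$ samples.
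\end{enumerate}
\end{theorem}

At $\eps=L/n$, an additive price would mean $O(n+L/\eps)=O(n)$ samples. So the additivity found for a normal mean fails for general functionals, by exactly the factor in Theorem~\ref{thm:ci}. The term $L/\eps$ is necessary for a simple reason, given at the start of Section~\ref{sec:lower}. The examples in Theorems~\ref{thm:lbapprox} and~\ref{thm:lbpure} are constructed for the purpose, and their domains are finite but very large.

\subsection{Techniques}

\paragraph{Upper bounds.}
The probability of an output event is a polynomial of degree $n$ in the population, with Bernstein coefficients in $[0,1]$. On a segment of length about $\log n/n$ it is close to a polynomial of degree $\log n$. Markov's inequality for polynomials then turns the bound $L$ on its first derivative into a bound $O(nL\log n)$ on its second. The bias of the bootstrap is at most this second derivative divided by $m$.

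For Theorem~\ref{thm:ci} the non-private estimator may not be smooth, and we use the dual form of Markov's inequality. We contaminate both $P$ and its empirical distribution slightly, so that their $n$-samples become indistinguishable. Moment matching of this kind is standard for symmetric properties \citep{PValiant,VV,WY}, and the same trade-off between contamination and sample size appears in tolerant uniformity testing \citep{CJKL}. \citet{NWR} and \citet{BFH} transferred such lower bounds to particular non-symmetric problems by random embeddings. Our argument applies to all Lipschitz functionals.

\paragraph{Lower bounds.}
By counting repeats, a smooth algorithm can certify that the population is spread over about $nL$ points, far more than it has seen. It can then rely on the unseen points. In Theorem~\ref{thm:lbapprox} it releases a hash of several records, which hides them among $nL$ points but would identify them in a smaller dataset. In Theorem~\ref{thm:lbpure} it reads the answer from a rare coincidence in the sample. The certificate guarantees that coincidences occur, but an adversary who sees the sample can delete all of them cheaply. In both cases secret sharing removes every other route to the answer.

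\subsection{Directions for Future Work}

We do not know the optimal overhead for pure smoothness at constant $\eps$, since Theorem~\ref{thm:lbapprox} needs $\gamma>0$ and Theorem~\ref{thm:lbpure} needs small $\eps$. It would also be useful to identify broad classes of problems for which $O(n+L/\eps)$ samples suffice. Finally, both upper bounds use their hypotheses at distributions close to the empirical one. We leave open what can be recovered when the hypotheses hold only near a model.

\subsection{Organization}

Section~\ref{sec:prelim} relates smoothness to derivatives and to iid privacy. Section~\ref{sec:boot} proves the converse, Section~\ref{sec:ci} treats confidence intervals, and Section~\ref{sec:lower} proves the lower bounds. The appendix states the classical facts that we use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural unless marked otherwise, and $[D]=\{1,\dots,D\}$. The point mass at $x$ is $\delta_x$, and $\hat P_m$ is the empirical distribution of $m$ iid draws from $P$. The total mass of $|\sigma|$, for a signed measure $\sigma$, is $\|\sigma\|$. We assume that $T(w_0P+\sum_i w_i\delta_{x_i})$ is measurable in the weights and points, which is automatic if $\Omega$ is countable.

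\subsection{Smoothness}

Let $A_{i,x}[P]$ be the output distribution when record $i$ equals $x$ and the others are iid from $P$. Define
\[
\partial_xA[P](E)=\frac{d}{dt}A[(1-t)P+t\delta_x](E)\Big|_{t=0}
=\sum_{i=1}^n\bigl(A_{i,x}[P](E)-A[P](E)\bigr).
\]

\begin{lemma}\label{lem:local}
If $\partial_xA[P](E)-\partial_{x'}A[P](E)\le L\,A[P](E)+\gamma$ for all $P,x,x',E$, then $A$ is $(L,\gamma)$-smooth.
\end{lemma}

\begin{proof}
Write $P-Q=t(R-R')$, where $t=\tv(P,Q)$ and $R,R'$ are distributions. Let $P_s=Q+s(P-Q)$ and $a(s)=A[P_s](E)$. Then
\[
a'(s)=t\iint\bigl(\partial_xA[P_s](E)-\partial_{x'}A[P_s](E)\bigr)\,dR(x)\,dR'(x')\le t\,(La(s)+\gamma).
\]
Integrating gives $a(1)\le e^{Lt}(a(0)+\gamma t)$.
\end{proof}

\begin{lemma}\label{lem:iid}
An $(\eps,\delta)$-iid private algorithm, and so also an $(\eps,\delta)$-DP one, is $((e^\eps-1)n,\,n\delta)$-smooth. Conversely, an $(L,\gamma)$-smooth algorithm with $L\le n/2$ becomes $(3L/n,\,4\gamma/n)$-iid private when its inputs are randomly permuted.
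\end{lemma}

\begin{proof}
Fix $P$ and $E$, and let $a=A[P](E)$ and $a_{i,x}=A_{i,x}[P](E)$. Under iid privacy,
\[
\sup_xa_{i,x}-\inf_xa_{i,x}\le(e^\eps-1)\inf_xa_{i,x}+\delta\le(e^\eps-1)a+\delta,
\]
and Lemma~\ref{lem:local} applies.

For the converse, permuting the inputs leaves $A[P]$ unchanged and makes $a_{i,x}=a_x$ independent of $i$. Differentiating \eqref{eq:smooth} in both directions gives $n|a_x-a|\le La+\gamma$. With $r=L/n\le1/2$, this yields $a_x\le\frac{1+r}{1-r}a_{x'}+4\gamma/n$, and $\frac{1+r}{1-r}\le e^{3r}$.
\end{proof}

We will also use the following consequence of \eqref{eq:dp}. If $M$ is $(\eps,\delta)$-DP and two random datasets can be coupled to differ in at most $r$ records in expectation, then
\begin{equation}\label{eq:hamming}
\text{the two output distributions of $M$ are within total variation distance }(\eps+\delta)r.
\end{equation}
Indeed, changing one record changes the probability of an event by at most $1-e^{-\eps}+\delta$.

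\section{Making a smooth algorithm differentially private}\label{sec:boot}

\begin{theorem}\label{thm:bias}
Let $f:\Omega^n\to[0,1]$ and $F(P)=\int f\,dP^n$. Suppose that $|F(P)-F(Q)|\le L\,\tv(P,Q)$ for all $P,Q$, where $0<L\le n$. Let $K=\lceil\log(en/L)\rceil$. Then for all $P$ and $m$,
\[
|\E F(\hat P_m)-F(P)|\le\frac{240\,nLK}{m}.
\]
\end{theorem}

Every $f$ satisfies the hypothesis with $L=n$, and the theorem then gives the birthday bound $O(n^2/m)$.

\begin{proof}
We may take $f$ symmetric and $n\ge2$. For a distribution $Q$ and a signed measure $U$, define the quadratic form
\[
B_Q(U)=\frac{d^2}{dt^2}\int f\,d(Q+tU)^n\Big|_{t=0}=n(n-1)\int f\,dU\,dU\,dQ^{n-2}.
\]

\paragraph{Claim 1:} For all distributions $Q,R$, we have $|B_Q(R-Q)|\le60nLK$.

Let $g(t)=F((1-t)Q+tR)$, so that $B_Q(R-Q)=g''(0)$ and $|g'|\le L$ on $[0,1]$. We have $g(t)=\sum_jb_j\binom njt^j(1-t)^{n-j}$ with $b_j\in[0,1]$. The $k$th differences of $(b_j)$ are at most $2^{k-1}$ in absolute value, so
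\begin{equation}\label{eq:derivs}
|g^{(k)}(t)|\le2^{k-1}n^k\qquad(k\ge1,\ 0\le t\le1).
\end{equation}
Let $\Delta=K/(15n)$. If $\Delta>1$, Proposition~\ref{prop:markov} applied to $g'$ on $[0,1]$ gives $|g''(0)|\le2n^2L\le nLK$.

Otherwise, let $q$ be the Taylor polynomial of $g'$ at $0$ of degree $K$. On $[0,\Delta]$,
\[
|g'-q|\le\frac{n(2n\Delta)^{K+1}}{(K+1)!}\le n\left(\frac{2e}{15}\right)^{K+1}\le ne^{-K}\le L.
\]
Hence $|q|\le2L$ on $[0,\Delta]$. Proposition~\ref{prop:markov} gives $|g''(0)|=|q'(0)|\le4LK^2/\Delta=60nLK$.

\paragraph{Claim 2:} For all distributions $Q,R,R'$, we have $|B_Q(R-R')|\le480nLK$.

This follows from Claim 1 and the parallelogram identity
\[
B_Q(R-R')=2B_Q(R-Q)+2B_Q(R'-Q)-4B_Q\left(\tfrac{R+R'}2-Q\right).
\]

To finish, let $X_1,\dots,X_m$ be iid from $P$, and let $Q_i=\frac1m\bigl(\sum_{j\le i}\delta_{X_j}+(m-i)P\bigr)$. Then $Q_0=P$, $Q_m=\hat P_m$ and $Q_i-Q_{i-1}=(\delta_{X_i}-P)/m$. Expand $F$ to first order along the segment from $Q_{i-1}$ to $Q_i$, which consists of distributions. The linear term has mean zero given $X_1,\dots,X_{i-1}$. By Claim 2, the remainder is at most $240nLK/m^2$. Summing over $i$ proves the theorem.
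\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} On a dataset with empirical distribution $\hat P$, the output of $\Boot_m(A)$ has distribution $A[\hat P]$. By \eqref{eq:smooth} with $t\le1/m$, the algorithm is $(L/m,\,e^{L/m}\gamma/m)$-DP, and $L/m\le\eps\le1$.

\emph{Accuracy.} Fix $E$ and let $F(P)=A[P](E)$. By \eqref{eq:smooth}, $|F(P)-F(Q)|\le(L+\gamma)t+O(t^2)$. Subdividing the segment from $P$ to $Q$ shows that $F$ is $2L$-Lipschitz. It is also $n$-Lipschitz. Since $\Boot_m(A)[P](E)=\E F(\hat P_m)$, Theorem~\ref{thm:bias} with the constant $\min\{2L,n\}$ bounds the error by $O(nL\log(2+n/L)/m)$, uniformly in $E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Lemma~\ref{lem:iid} gives $(e^\eps-1)n_\eps(\alpha)\ge L^*(\alpha)$. Suppose an $L$-smooth algorithm has error $\alpha'<\alpha$. Theorem~\ref{thm:main} with accuracy $\alpha-\alpha'$ gives $n_\eps(\alpha)\le\lceil L/\eps\rceil$ for all small $\eps$. So $\limsup_{\eps\to0}\eps\,n_\eps(\alpha)\le L^*(\alpha')$. The monotone function $L^*$, with values in $[0,\infty]$, has at most countably many discontinuities.
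\end{proof}

\section{Confidence intervals for Lipschitz functionals}\label{sec:ci}

\subsection{The bias of the plug-in estimator}

\begin{theorem}\label{thm:plugin}
Under the hypotheses of Theorem~\ref{thm:ci}, for all $P$ and $m$,
\[
|\E T(\hat P_m)-T(P)|\le b_m:=\beta+\frac{Cn\log n}{m}+\frac5{\sqrt m}.
\]
\end{theorem}

The logarithm is needed. For the distance to the uniform distribution on $[D]$, constant accuracy takes $\Theta(D/\log D)$ samples \citep{VV}, while the plug-in estimator needs $\Omega(D)$.

\begin{proof}
Let $\nu=1000n$, $u_0=\nu/m$, $K=\lceil\log\nu\rceil+10$ and $\Delta=K/15$. Any two values of $T$ differ by at most $1$, so we may assume $Ku_0\le1$. In particular $u_0\le\Delta$.

\paragraph{Step 1: matching moments.}
Consider the polynomials of degree at most $K$, with the supremum norm on $[0,\Delta]$. By Proposition~\ref{prop:markov}, the linear functional $q\mapsto q(u_0)-q(0)$ has norm at most $30Ku_0$. The dual unit ball is the convex hull of the evaluation functionals and their negatives. So there is a finitely supported signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,\Delta]$ with
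\[
\|\sigma\|\le30Ku_0,\qquad\int q\,d\sigma=q(u_0)-q(0)\quad\text{for }\deg q\le K.
\]
Then $\rho_0=\delta_0+\sigma_+$ and $\rho_1=\delta_{u_0}+\sigma_-$ have the same moments of orders $0,\dots,K$.

Let $\pi(u)=(e^{-u}u^j/j!)_{j\ge0}$. Its $k$th derivative has $\ell_1$ norm at most $2^k$. So on $[0,\Delta]$ it is within $(2\Delta)^{K+1}/(K+1)!\le e^{-K}$ of its Taylor polynomial of degree $K$. Therefore
\begin{equation}\label{eq:match}
\sum_{j\ge0}\left|\int\pi_j\,d\rho_0-\int\pi_j\,d\rho_1\right|\le32e^{-K}.
\end{equation}

\paragraph{Step 2: two random populations.}
For $b\in\{0,1\}$, build a random finite measure $Q_b$ on $\Omega$ from the summands $r\delta_u$ of $\rho_b$, independently. If $u=0$, add $\nu rP$. If $u>0$, add $\Poi(\nu r/u)$ atoms of mass $u$, at iid locations drawn from $P$. In either case the expected mass added is $\nu r$. Let $\bar Q_b$ be $Q_b$ normalized, or $P$ if $Q_b=0$.

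The summand $\delta_0$ of $\rho_0$ contributes $P$ to $Q_0/\nu$. The summand $\delta_{u_0}$ of $\rho_1$ contributes $\frac1m\sum_{i\le N}\delta_{X_i}$ to $Q_1/\nu$, where $N\sim\Poi(m)$. Define $\hat P_m$ from the same iid sequence $(X_i)$. For any distribution $R$ we have $\tv(\bar Q_b,R)\le\|Q_b/\nu-R\|$. Hence
\begin{equation}\label{eq:near}
\E\bigl[\tv(\bar Q_0,P)+\tv(\bar Q_1,\hat P_m)\bigr]\le\eta:=30Ku_0+m^{-1/2}.
\end{equation}

\paragraph{Step 3: their samples are indistinguishable.}
Draw a Poisson process with intensity $Q_b$. Group the points that come from the same added atom into a cluster, and treat each point from a summand with $u=0$ as a cluster of size one. The clusters have iid locations from $P$. The numbers of clusters of sizes $j=1,2,\dots$ are independent Poisson variables. Since $\pi_j(u)/u=\pi_{j-1}(u)/j$, their means are $\frac\nu j\int\pi_{j-1}\,d\rho_b$.

Now $\tv(\Poi(a),\Poi(a'))\le|a-a'|$. By \eqref{eq:match}, we can couple the two constructions so that the two samples are equal except with probability $32\nu e^{-K}<0.002$.

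The first summand of $\rho_b$ alone yields a number of points with mean $\nu$ and variance at most $2\nu$. So each sample has at least $n$ points except with probability $0.003$. Given $Q_b$ and this event, $n$ of its points chosen in random order are iid from $\bar Q_b$. Apply the non-private procedure to them, using the same randomness on both sides. With probability at least $1-2(0.1+0.003)-0.002>0.79$, a single interval of length $\beta$ covers both $T(\bar Q_0)$ and $T(\bar Q_1)$.

\paragraph{Step 4: conclusion.}
By \eqref{eq:near}, the two distances there sum to at most $4\eta$ with probability at least $3/4$. So $|T(\hat P_m)-T(P)|\le\beta+4\eta$ with probability greater than $1/2$.

One record changes $T(\hat P_m)$ by at most $1/m$, so its variance is at most $1/(4m)$. It is therefore within $m^{-1/2}$ of its mean with probability at least $3/4$. These two events intersect, which gives
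\[
|\E T(\hat P_m)-T(P)|\le\beta+120K\nu/m+5/\sqrt m.\qedhere
\]
\end{proof}

\subsection{The private interval}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Let $Y$ be Laplace noise with scale $1/(\eps m)$. Output
\[
T(\hat P_m)+Y\ \pm\ \left(b_m+\sqrt{\frac{\log(4/\alpha)}{2m}}+\frac{\log(2/\alpha)}{\eps m}\right).
\]
The plug-in estimate has sensitivity $1/m$ and the width does not depend on the data, so the interval is $\eps$-DP \citep{DMNS}. The first term of the half-width bounds the bias, by Theorem~\ref{thm:plugin}. The second bounds the deviation from the mean except with probability $\alpha/2$, by McDiarmid's inequality. The third bounds $|Y|$ except with probability $\alpha/2$. Under the stated condition on $m$, the half-width is at most $3\beta/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first explain why the term $L/\eps$ is necessary when $120\le L\le n$ and $\delta\le\eps$. Let $\Omega=\{0,1\}$ and $k=\lfloor L/40\rfloor$. Accept with probability $0.95$ if one of the first $k$ records is $1$, and with probability $0.05$ otherwise. This test is $L$-smooth, and it separates Bernoulli$(0)$ from Bernoulli$(3/k)$ with error $0.1$. By \eqref{eq:hamming}, a private test needs $\Omega(L/\eps)$ samples.

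In both constructions below, a record consists of an \emph{index} in $[D]$ and a string of bits. For a population $P$, we write $p=(p_i)$ for the distribution of the index. We take $n$ to be larger than a universal constant.

\subsection{Lower bound for approximate smoothness}

\begin{proof}[Proof of Theorem~\ref{thm:lbapprox}]
Let $C_1\ge1$ be the constant fixed in Claim 1 below, and set
\begin{gather*}
w=\lceil\ell\log n\rceil+1,\qquad\eta=C_1\ell/L,\qquad M=\lfloor n/(e^2\eta)\rfloor,\\
N=M^{w-1},\qquad m=\lfloor M/2\rfloor,\qquad D=n^6.
\end{gather*}
If the constant in the theorem is large enough, then $w\le L/120$, $w\eta\le\ell/e^2$ and $c\,nL/\ell\le m\le n^2/100$. We show that $m$ samples do not suffice for a private algorithm.

\paragraph{The task.}
Let $h:[D]^w\to[N]$, $s\in[N]$ and $S\subseteq[D]$. Say that an index $x\notin S$ \emph{completes} $(h,s,S)$ if $h(\tau)=s$ for some $\tau\in(S\cup\{x\})^w$ in which $x$ occurs. Let $\mathcal H$ be the set of surjective $h$ such that, for all $s$ and all $S$ with $|S|<m$, at most $n^3$ indices complete $(h,s,S)$.

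At least half of all functions lie in $\mathcal H$. To see this, fix $s$ and $S$ and take $h$ uniformly random. The number of relevant tuples mapped to $s$ is binomial, with mean at most $Dm^w/N\le Dm2^{-(w-1)}\le1$. It exceeds $n^3$ with probability at most $e^{2-n^3}$, and there are only $e^{O(n^2\log n)}$ pairs $(s,S)$. Also, $h$ fails to be surjective with probability at most $Ne^{-D^w/N}=o(1)$.

An instance consists of a bit $z(h,s)$ for each $h\in\mathcal H$ and $s\in[N]$, together with \emph{shares} $y(h,\tau,j)\in\{0,1\}$ that satisfy
\[
y(h,\tau,1)\oplus\dots\oplus y(h,\tau,w)=z(h,h(\tau))\qquad\text{for all }h\in\mathcal H,\ \tau\in[D]^w.
\]
The record with index $i$ lists all shares $y(h,\tau,j)$ with $\tau_j=i$. The population is uniform on these $D$ records. An output $(h,s,b)$ is correct if $b=z(h,s)$.

Let $\mu$ be the uniform distribution on $\mathcal H\times[N]\times\{0,1\}$, and let $\eps_0=L/(240n)$.

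\begin{algo}\label{alg:hash}
The input is $n$ arbitrary records.
\begin{enumerate}
\item Let $W$ be $n-w$ minus the number of distinct indices among the last $n-w$ records.
\item With probability $1-0.9e^{-\eps_0W}$, output a draw from $\mu$.
\item Otherwise, let $\tau$ be the indices of the first $w$ records and draw $h\in\mathcal H$ uniformly. Output $(h,h(\tau),b)$, where $b$ is the XOR over $j\le w$ of the entry $(h,\tau,j)$ of record $j$.
\end{enumerate}
\end{algo}

Call this algorithm $A$. On an instance, $W=0$ except with probability $n^2/D$. Step 3 is always correct and Step 2 is correct half the time. So the error is less than $0.1$.

\paragraph{Smoothness.}
Let $P$ be arbitrary. Let $a(P)=\E e^{-\eps_0W}$, and let $J[P]$ be the output distribution of Step 3, viewed as a $w$-sample algorithm. Then
\[
A[P]=(1-0.9a(P))\,\mu+0.9a(P)\,J[P].
\]

\paragraph{Claim 1:} If $a(P)\ge e^{-\ell}$, then $\sum_ip_i\min\{1,np_i\}\le\eta$.

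We have $W=\sum_i(N_i-1)_+$ for multinomial counts $N_i$ with means $u_i=(n-w)p_i$. By Proposition~\ref{prop:na}, $a(P)\le\prod_i\E e^{-\eps_0(N_i-1)_+}$. If $u_i\le4$, then $\Prb(N_i\ge2)\ge cu_i^2$, so the $i$th factor is at most $e^{-c\eps_0u_i^2/2}$. If $u_i>4$, it is at most
\[
e^{\eps_0}\,\E e^{-\eps_0N_i}\le e^{\eps_0-\eps_0u_i/2}\le e^{-\eps_0u_i/4}.
\]
So $a(P)\le\exp\bigl(-\frac L{C_1}\sum_ip_i\min\{1,np_i\}\bigr)$ for a universal constant $C_1$.

\paragraph{Claim 2:} For all $P,j,x,E$, we have $a(P)\,J_{j,x}[P](E)\le2\mu(E)+6e^{-\ell}$.

We may assume $a(P)\ge e^{-\ell}$. Let $I_1,\dots,I_{w-1}$ be the random indices in $\tau$. By Claim 1, each satisfies $np_{I_k}>1$ with probability at most $\eta$. So at least $\ell$ of them do with probability at most $(ew\eta/\ell)^\ell\le e^{-\ell}$. Also by Claim 1, $\prod_k\min\{1,np_{I_k}\}$ has mean at most $\eta^{w-1}$, so it exceeds $e^\ell\eta^{w-1}$ with probability at most $e^{-\ell}$. Outside these two events,
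\[
\prod_kp_{I_k}\le n^\ell e^\ell(\eta/n)^{w-1}\le e^{-2\ell}(e^2\eta/n)^{w-1}\le e^{-2\ell}/N,
\]
where we used $w-1\ge\ell\log n\ge3\ell$.

By Proposition~\ref{prop:lhl}, the distance of $h(\tau)$ from uniform, averaged over all functions $h$, is at most $3e^{-\ell}$. Averaged over $\mathcal H$, it is at most $6e^{-\ell}$. The projection of $E$ onto the coordinates $(h,s)$ has uniform measure at most $2\mu(E)$, which proves the claim.

\medskip
By averaging over $x$, Claim 2 also holds with $J[P]$ in place of $J_{j,x}[P]$. One record changes $W$ by at most $1$, so $|\partial_xa(P)|\le2\eps_0n\,a(P)$. The product rule gives
\[
|\partial_xA[P](E)|\le(2\eps_0n+w)\bigl(3\mu(E)+6e^{-\ell}\bigr)\le\tfrac12\bigl(L\,A[P](E)+Le^{-\ell}\bigr).
\]
Here we used $2\eps_0n+w\le L/60$ and $\mu(E)\le10A[P](E)$. By Lemma~\ref{lem:local}, $A$ is $(L,Le^{-\ell})$-smooth.

\paragraph{Private algorithms fail.}
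Choose a uniformly random instance, and give $m$ samples to a $(1,n^{-2})$-DP algorithm. Call $(h,s)$ \emph{covered} if $s=h(\tau)$ for some tuple $\tau$ of sampled indices.

If $(h,s)$ is not covered, then every $\tau\in h^{-1}(s)$ has a share that no sampled record holds. Flipping $z(h,s)$, and one such share for each $\tau$, is a bijection on instances that leaves the sample unchanged. So an uncovered output is correct with probability exactly $1/2$.

Let $S_j$ be the set of indices of the records other than the $j$th. If the output is covered, then for some $j$ the index of record $j$ lies in $S_j$ or completes $(h,s,S_j)$. Suppose the algorithm is instead run with record $j$ replaced by a fresh sample. Then the original index is uniform and independent of $(h,s,S_j)$, so this event has probability at most $(m+n^3)/D$. By privacy and a union bound, the output is covered with probability at most
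\[
m\left(e\cdot\frac{m+n^3}D+n^{-2}\right)\le0.02.
\]
The algorithm is therefore correct with probability at most $0.52$.
\end{proof}

\subsection{Lower bound for pure smoothness}

To gain the logarithmic factor we need a better measure of spread than the number of repeats. The following estimator is related to the smoothed Good--Toulmin estimators of \citet{OSW}.

\begin{lemma}\label{lem:spread}
Let $K=\lfloor\frac14\log_2n\rfloor\ge1$. There is a functional $Z$ on distributions on $[D]$, and a universal constant $c_1\in(0,1]$, such that:
\begin{enumerate}
\item $|Z(p)-Z(p')|\le2\tv(p,p')$;
\item $c_1\sum_ip_i\min\{1,Knp_i\}\le Z(p)\le Kn\sum_ip_i^2$;
\item from $\Poi(n)$ samples there is an unbiased estimator $\hat Z$ of $Z(p)$ with $(\E|\hat Z-Z(p)|^r)^{1/r}\le C_rn^{-1/4}$ for every $r\ge1$, where $C_r$ depends only on $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lag_K$ be the Laguerre polynomial, and define
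\[
\psi(u)=1-e^{-u}\Lag_K(u),\qquad\Psi(u)=\int_0^u\psi,\qquad Z(p)=\frac1n\sum_i\Psi(np_i).
\]
By Proposition~\ref{prop:lag}, $\psi(u)=\E[1-J_0(2\sqrt{Gu})]$ with $G\sim\mathrm{Gamma}(K+1,1)$. Since $\E G=K+1$ and $\Prb(G\ge K)\ge1/2$, we get
\[
c\min\{1,Ku\}\le\psi(u)\le\min\{2,2Ku\}.
\]
This gives parts 1 and 2.

The identity $\Lag_K'=\Lag_{K-1}'-\Lag_{K-1}$ gives
\[
u-\Psi(u)=e^{-u}\bigl(\Lag_{K-1}(u)-\Lag_K(u)\bigr)=\E\,\varphi(\Poi(u)),
\]
where $\varphi(j)=(-1)^{j-1}\binom{K-1}{j-1}$ for $1\le j\le K$ and $\varphi(j)=0$ otherwise. So $\hat Z=1-\frac1n\sum_i\varphi(N_i)$ is unbiased, where $N_i$ is the count of index $i$. The terms $\varphi(N_i)/n$ are independent and bounded by $2^K/n\le n^{-3/4}$. They vanish when $N_i=0$, so their variances sum to at most $n\cdot n^{-3/2}$. Bernstein's inequality gives the moment bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbpure}]
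We construct a test that uses at most $50n$ samples and is $O(L)$-smooth. We prove the lower bound for all $\delta\le\eps=O(L/n)$, with any fixed implied constant. Part 1 then follows by rescaling $n$ and $L$ by constants.

Let $K$ and $c_1$ be as in Lemma~\ref{lem:spread}, and assume $L\ge4/c_1$. Set
\[
\Lambda=2KL,\qquad w=\lceil3\log\Lambda\rceil+1,\qquad C_2=\lceil16/c_1\rceil,\qquad g=8C_2w.
\]
Let $D$ be a multiple of $g$ in $[n\Lambda,2n\Lambda]$. The upper bound on $L$ ensures that
\begin{equation}\label{eq:range}
L\le n^{1/20}\qquad\text{and}\qquad(16\Lambda)^w\le\sqrt n.
\end{equation}

\paragraph{The testing problem.}
Split $[D]$ into groups of size $g$. An \emph{edge} is a set of $w$ distinct indices in one group. A set of indices is \emph{free} if it contains no edge, so a free set has at most $D/(8C_2)$ elements.

We use the secret sharing scheme of \citet{ISN}. A \emph{key} $z$ has one bit $z_S$ for each free set $S$. Its record with index $i$ lists the bits $z_S$ with $i\notin S$. Let $P_z$ be uniform on the $D$ records of $z$. The task is to decide whether $z$ has odd or even parity. We use two properties.
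\begin{enumerate}
\item[(a)] The indices at which two different keys have the same record form a free set. Indeed, if the keys differ in $z_S$, these indices lie in $S$.
\item[(b)] The records indexed by a free set $S$ have the same joint distribution under a uniform odd key as under a uniform even key, since none of them contains $z_S$.
\end{enumerate}

\paragraph{Private tests fail.}
Draw $m\le D/(16e^2C_2)$ uniform indices. Call a draw \emph{crowded} if its group receives at least $w$ draws. The expected number of crowded draws is at most
\[
m\left(\frac{emg}{D(w-1)}\right)^{w-1}\le me^{-(w-1)}\le\frac n{\Lambda^2}.
\]
The indices of the other draws form a free set. By (b), a sample from a random odd key and a sample from a random even key can be coupled to differ only in the crowded draws. By \eqref{eq:hamming}, the acceptance probabilities of a private test then differ by at most $2\eps n/\Lambda^2=O(1/K^2)$. So a private test with error $0.1$ needs $\Omega(D)=\Omega(nL\log n)$ samples.

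\paragraph{The smooth test.}
For an arbitrary population $P$, let $\mis_z(P)$ be the probability of drawing a record that is not a record of $z$. Define
\[
V(P)=Z(p)+\min_{z\text{ odd}}\mis_z(P).
\]
This functional is $3$-Lipschitz. If $z$ is odd, then $V(P_z)\le Kn/D\le1/(2L)$. If $z$ is even, then $V(P_z)\ge7/8$ by (a).

Fix a $C^\infty$ function $\chi:\mathbb R\to[0.05,0.95]$ that equals $0.95$ on $(-\infty,\frac12]$ and $0.05$ on $[1,\infty)$. The test aims to accept with probability $\chi(LV(P))$.

\begin{algo}\label{alg:test}
Each step uses fresh samples.
\begin{enumerate}
\item Draw $\Poi(n)$ records. List every odd key that has $w$ of its records in this sample, with indices forming an edge. Add one fixed odd key to the list.
\item Using $n$ records, let $\hat z$ be a listed key with the least empirical value of $\mis_z$.
\item Form independent unbiased estimates $V_0,\dots,V_{14}$ of $v=Z(p)+\mis_{\hat z}(P)$. Each is the sum of a copy of $\hat Z$ and an empirical frequency from $n$ records.
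\item Accept with probability $U$, clamped to $[0,1]$, where
\[
U=\sum_{j=0}^{14}\frac{\chi^{(j)}(LV_0)}{j!}\prod_{k=1}^jL(V_k-V_0).
\]
\end{enumerate}
\end{algo}

If a Poisson sample size exceeds $2n$, the test stops and rejects. This changes all probabilities by $e^{-\Omega(n)}$, and the test then uses at most $48n$ records. Let $F(P)$ be its acceptance probability.

\paragraph{Claim 1:} For every $P$, with probability $1-O(n^{-3})$ we have $\chi(Lv)=\chi(LV(P))$.

Always $v\ge V(P)$, so the claim holds if $V(P)\ge1/L$. Suppose $V(P)<1/L$, and let $z^*$ attain the minimum in $V(P)$. We show that $\hat z=z^*$.

Call $i$ \emph{light} if $Knp_i\le4/(c_1L)$. A light index has $p_i\le C_2/D$. By Lemma~\ref{lem:spread}(2), the other indices have total mass at most $1/4$. Let $q_i$ be the probability under $P$ of the record of $z^*$ with index $i$. Since $\mis_{z^*}(P)\le1/4$, the sum of $q_i$ over light $i$ is at least $1/2$.

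It follows that at least $D/(4C_2)$ indices have $q_i\ge1/(4D)$. Groups with fewer than $w$ of these indices contain at most $D/(8C_2)$ of them in total. So at least $D/(8C_2g)$ groups contain $w$ of them. In Step 1, the corresponding records appear independently, each with probability at least $1/(16\Lambda)$. By \eqref{eq:range}, $z^*$ is missing from the list with probability at most
\[
\exp\left(-\frac D{8C_2g}(16\Lambda)^{-w}\right)\le\exp(-n^{1/3}).
\]

The light indices in a free set have mass at most $1/8$. So by (a), every key $z\ne z^*$ has $\mis_z(P)\ge3/8$, while $\mis_{z^*}(P)\le1/4$. Also by (a), the list has at most $(2n)^w+1$ members. By Hoeffding's inequality and a union bound, Step 2 selects a listed $z^*$ except with probability $e^{-\Omega(n)}$.

\paragraph{Claim 2:} For every $P$, we have $|F(P)-\chi(LV(P))|=O(n^{-3})$.

Condition on $\hat z$. By Lemma~\ref{lem:spread}(3) and \eqref{eq:range}, each $L(V_k-v)$ has $r$-norm $O(n^{-1/5})$ for every fixed $r$. Given $V_0$, the mean of $U$ is the Taylor polynomial of $\chi$ of degree $14$ at $LV_0$, evaluated at $Lv$. Hence
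\[
|\E U-\chi(Lv)|=O\bigl(\E|L(V_0-v)|^{15}\bigr)=O(n^{-3}).
\]
By H\"older's inequality, $\E|U-\chi(Lv)|^{15}=O(n^{-3})$. Clamping has an effect only when $|U-\chi(Lv)|>0.05$, so it changes the mean by $O(n^{-3})$. Claim 1 now gives Claim 2.

\medskip
By Claim 2, the test has error less than $0.1$. To prove smoothness, fix distributions $P,R$ and let $G(t)=F((1-t)P+tR)$. Claim 2 gives $|G(t)-G(0)|=O(Lt+n^{-3})$, and \eqref{eq:derivs} gives $|G''|=O(n^2)$. Taking $t=n^{-2}$ shows that $|G'(0)|=O(L)$. Both outputs have probability at least $0.04$ under every population. By Lemma~\ref{lem:local}, the test is $O(L)$-smooth. This proves Part 1.

\paragraph{Part 2.}
Let $F$ be the acceptance probability of the $n$-sample $L$-smooth test from Part 1. As in the proof of Theorem~\ref{thm:main}, $F$ is $L$-Lipschitz, so $T=F/L$ is Lipschitz. A constant number of repetitions of the test estimates $F(P)$ to within $1/8$ with probability $0.9$, for every $P$. This gives an interval of length $\beta=1/(4L)$ for $T(P)$. The values of $T$ under the two hypotheses are separated by $0.8/L>3\beta$. So a private $0.9$-level interval of length $3\beta$ gives a private test with error $0.1$, and Part 1 applies.
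\end{proof}

\section{Appendix: Classical facts}

Besides standard concentration inequalities, we use the following.

\begin{proposition}[A.~A.~Markov's inequality]\label{prop:markov}
If $q$ is a polynomial of degree at most $K$, then $\max_{[0,\Delta]}|q'|\le(2K^2/\Delta)\max_{[0,\Delta]}|q|$.
\end{proposition}

\begin{proposition}[Negative association; \citealp{JP}]\label{prop:na}
If $(N_i)$ is multinomial and the functions $f_i$ are nonnegative and nonincreasing, then $\E\prod_if_i(N_i)\le\prod_i\E f_i(N_i)$.
\end{proposition}

\begin{proposition}[Leftover hash lemma; \citealp{HILL}]\label{prop:lhl}
Let $X$ take values in a finite set. Suppose the values of probability greater than $\kappa$ have total probability at most $\zeta\le1/2$. If $h$ is a uniformly random function into $[N]$, then the total variation distance of $h(X)$ from uniform, averaged over $h$, is at most $\zeta+\sqrt{N\kappa}$.
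\end{proposition}

This is the usual statement, applied to $X$ conditioned on the remaining values.

\begin{proposition}[Laguerre polynomials; {\citealp[Chapter 5]{Szego}}]\label{prop:lag}
Let $\Lag_K(u)=\sum_{j=0}^K(-1)^j\binom Kju^j/j!$, and let $J_0$ be the Bessel function of order zero. Then $\Lag_K'=\Lag_{K-1}'-\Lag_{K-1}$, and for $u\ge0$,
\[
e^{-u}\Lag_K(u)=\frac1{K!}\int_0^\infty e^{-t}t^KJ_0(2\sqrt{tu})\,dt.
\]
Moreover, $c\min\{1,x\}\le1-J_0(2\sqrt x)\le\min\{2,x\}$ for all $x\ge0$.
\end{proposition}

The last bounds follow from $J_0(y)=\frac1\pi\int_0^\pi\cos(y\sin\theta)\,d\theta$ and the fact that $J_0(y)\to0$ as $y\to\infty$.

\begin{thebibliography}{99}\small

\bibitem[Acharya et al.(2021)]{ASZ}
J.~Acharya, Z.~Sun and H.~Zhang. Differentially private Assouad, Fano, and Le Cam. \emph{ALT}, 2021.

\bibitem[Afzali et al.(2026)]{Afzali}
M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis and V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

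\bibitem[Asi et al.(2023)]{AUZ}
H.~Asi, J.~Ullman and L.~Zakynthinou. From robustness to privacy and back. \emph{ICML}, 2023.

\bibitem[Bassily et al.(2013)]{BGKS}
R.~Bassily, A.~Groce, J.~Katz and A.~Smith. Coupled-worlds privacy: exploiting adversarial uncertainty in statistical data privacy. \emph{FOCS}, 2013.

\bibitem[Bhaskar et al.(2011)]{BBGLT}
R.~Bhaskar, A.~Bhowmick, V.~Goyal, S.~Laxman and A.~Thakurta. Noiseless database privacy. \emph{ASIACRYPT}, 2011.

\bibitem[Bickel et al.(1997)]{BGZ}
P.~Bickel, F.~G\"otze and W.~van Zwet. Resampling fewer than $n$ observations: gains, losses, and remedies for losses. \emph{Statistica Sinica}, 1997.

\bibitem[Blais et al.(2021)]{BFH}
E.~Blais, R.~Ferreira Pinto Jr. and N.~Harms. VC dimension and distribution-free sample-based testing. \emph{STOC}, 2021.

\bibitem[Blanc and Valiant(2025)]{BV}
G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. \emph{STOC}, 2025.

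\bibitem[Bun et al.(2015)]{BNSV}
M.~Bun, K.~Nissim, U.~Stemmer and S.~Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.

\bibitem[Bun et al.(2023)]{Stable}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar and J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.

\bibitem[Canonne et al.(2019)]{CKMSU}
C.~Canonne, G.~Kamath, A.~McMillan, A.~Smith and J.~Ullman. The structure of optimal private tests for simple hypotheses. \emph{STOC}, 2019.

\bibitem[Canonne et al.(2022)]{CJKL}
C.~Canonne, A.~Jain, G.~Kamath and J.~Li. The price of tolerance in distribution testing. \emph{COLT}, 2022.

\bibitem[Canonne et al.(2023)]{CHLLN}
C.~Canonne, S.~Hopkins, J.~Li, A.~Liu and S.~Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \emph{FOCS}, 2023.

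\bibitem[Dwork et al.(2006)]{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[H{\aa}stad et al.(1999)]{HILL}
J.~H{\aa}stad, R.~Impagliazzo, L.~Levin and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.

\bibitem[Hopkins et al.(2023)]{HKMN}
S.~Hopkins, G.~Kamath, M.~Majid and S.~Narayanan. Robustness implies privacy in statistical estimation. \emph{STOC}, 2023.

\bibitem[Ito et al.(1987)]{ISN}
M.~Ito, A.~Saito and T.~Nishizeki. Secret sharing scheme realizing general access structure. \emph{IEEE Globecom}, 1987.

\bibitem[Joag-Dev and Proschan(1983)]{JP}
K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 1983.

\bibitem[Karwa and Vadhan(2018)]{KV}
V.~Karwa and S.~Vadhan. Finite sample differentially private confidence intervals. \emph{ITCS}, 2018. arXiv:1711.03908.

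\bibitem[Kifer and Machanavajjhala(2014)]{KM}
D.~Kifer and A.~Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. \emph{ACM Trans. Database Syst.}, 2014.

\bibitem[Lalanne et al.(2023)]{LGG}
C.~Lalanne, A.~Garivier and R.~Gribonval. On the statistical complexity of estimation and testing under privacy constraints. \emph{TMLR}, 2023.

\bibitem[Niles-Weed and Rigollet(2022)]{NWR}
J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 2022.

\bibitem[Nissim et al.(2007)]{NRS}
K.~Nissim, S.~Raskhodnikova and A.~Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.

\bibitem[Orlitsky et al.(2016)]{OSW}
A.~Orlitsky, A.~T.~Suresh and Y.~Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 2016.

\bibitem[Szeg\H{o}(1975)]{Szego}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, fourth edition. American Mathematical Society, 1975.

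\bibitem[Valiant(2011)]{PValiant}
P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 2011.

\bibitem[Valiant and Valiant(2011)]{VV}
G.~Valiant and P.~Valiant. The power of linear estimators. \emph{FOCS}, 2011.

\bibitem[Wu and Yang(2019)]{WY}
Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 2019.

\end{thebibliography}
\end{document}
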